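\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\allowdisplaybreaks

\begin{document}
\title{On the Minimax Pointwise Redundancy of $D$-Semifaithful Codes
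that are Universal over Bounded Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic lossy codes that meet a distortion level $D$ for every
source vector of length $n$ and every normalized additive distortion measure with
values in $[0,1]$, where only the encoder knows the measure. The redundancy is the
worst-case excess of the code length over $n$ times the empirical rate-distortion
function. For $K$ source letters, $J$ reproduction letters and fixed $D>0$, we
show that there are prefix codes with redundancy at most
$(\frac12\min\{J,K+1\}+2)\ln n+O(1)$, with no regularity conditions. For $K\ge3$
and $0<D<1-1/\min\{K-1,J\}$, we show that every prefix code has redundancy at
least $(\frac12\min\{J,K\}+2)\ln n-O(\ln\ln n)$. If, in addition, $K\ge J$, the
minimax redundancy is therefore $(J/2+2)\ln n+O(\ln\ln n)$. Without the prefix
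condition, all of these coefficients drop by one. The results strengthen a coding
theorem of Merhav and, in the stated range, provide its converse. The converse uses
discrepancy theory to show that the $\ln n$ nats spent on a union bound over all
source vectors cannot be saved by any code.\\

\noindent
{\bf Index Terms:} lossy compression, universal coding, universal distortion,
pointwise redundancy, type covering, discrepancy.
\end{abstract}

\section{Introduction}

This paper is about variable-length lossy compression under a distortion
constraint that must hold for every source vector, that is, about $D$-semifaithful
codes. The first-order limit of such codes is the rate-distortion function
\cite{Berger71}, \cite{Gray90}. We ask how closely it can be approached by one
fixed decoder that has to serve all source vectors and all bounded additive
distortion measures. Throughout, $K$ and $J$ are the sizes of the source and
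reproduction alphabets, and redundancies are in nats per block of length $n$.

Most of the literature concerns the expected length. For a known memoryless source,
Zhang, Yang and Wei \cite{ZYW97} placed the redundancy between $\frac12\ln n$ and
$\ln n$, under regularity conditions, and Fan \cite{Fan26} has recently identified
when each of the two values occurs. For an unknown source, logarithmic bounds
appear in \cite{YS93} and \cite{KZ02}, among others. Yang and Zhang \cite{YZ}
obtained the coefficient $J/2+1$ under regularity conditions, together with a lower
bound of $J/2$ for most sources. Mahmood and Wagner \cite{MW22a} introduced the
setting where the distortion measure is given only to the encoder, at run time.
They showed that $J/2+1$ remains achievable in expectation, for each regular pair
of source and distortion measure. In \cite{MW22b}, they gave a bound that is
uniform over sources and bounded distortion measures. Relative to the expected
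empirical rate-distortion function, it is of order $n^{3/8}\ln n$.

The work closest to ours is that of Merhav \cite{Merhav22}, whose guarantee holds
for each individual source vector. His Theorem 1 asserts that there is a codebook
whose length function exceeds $n$ times the empirical rate-distortion function by
at most
\begin{equation}
\label{merhav}
\left(\frac J2+2+\epsilon\right)\ln n+o(\ln n),
\end{equation}
for every source vector and every distortion matrix in a fine grid. The last term
is not claimed to be uniform, and no converse to (\ref{merhav}) is given there. The
coefficient has three parts. The probability that one random codeword succeeds
contributes $J/2$, the prefix code for the index contributes $1$, and a union bound
over exponentially many source vectors contributes $1+\epsilon$. The third part is
absent from the expected-length results, and it might seem to be an artifact of
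random coding.

Our main contribution is a converse which shows that this part is unavoidable.
Scale the distortions to $[0,1]$. If $K>J$ and $0<D<1-1/J$, which is the whole
non-trivial range of $D$, the smallest worst-case redundancy of a deterministic
prefix code is
\begin{equation}
\label{exact}
\left(\frac J2+2\right)\ln n+O(\ln\ln n).
\end{equation}
The same holds if $K=J\ge3$ and $0<D<1-1/(J-1)$. A converse that averages over a
distribution of inputs fixed in advance also applies to randomized codebooks, and
so it cannot detect the cost of the union bound. Instead, we build the source vector
from the given codebook. We split one source letter into two almost identical
letters, and choose between them at each position by a vector balancing argument.
A precedent for such a link between covering and discrepancy is the use of Spencer's
theorem \cite{Spencer85} to show that $\Omega(n)$ Hamming balls of radius
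$n/2-\Theta(\sqrt n)$ are needed to cover the binary cube (see, e.g., \cite{JK26}).
That is a zero-rate statement, whereas here the rate is positive and the codebook is
exponentially large.

We also strengthen the direct part. In (\ref{merhav}), we replace $J$ by
$\min\{J,K+1\}$, remove $\epsilon$, and replace $o(\ln n)$ by a constant that
depends only on $K$, $J$ and $D$. The distortion constraint is met exactly for all
bounded distortion measures, on or off the grid. When the empirical rate-distortion
function is zero, the length is bounded, compared with $(2+\epsilon)\ln n$ in
\cite{Merhav22}.

Three limitations should be stated. For $3\le K<J$, our upper and lower
coefficients differ by $1/2$. For $K=2$, we prove no converse. Finally, the
distortion measure used in the converse depends on $n$ and on the code, so the
converse says nothing about a single fixed measure, such as the Hamming distortion.

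The paper is organized as follows. Section \ref{nps} contains the definitions and
some standard facts. Section \ref{ball} gives a uniform lower bound on the
probability of a distortion ball. Section \ref{size} contains the lemma behind the
converse. In Section \ref{main}, we state and prove the two coding theorems, and in
Section \ref{beyond}, we extend them to arbitrary source alphabets and time-varying
distortion measures.

\section{Notation and Problem Setting}
\label{nps}

We use capital letters for random variables and bold face for vectors. The source
alphabet is $\calX=\{1,\ldots,K\}$ and the reproduction alphabet is
$\calY=\{1,\ldots,J\}$, where $K,J\ge2$. The empirical distributions of
$\bx\in\calX^n$ and $\by\in\calY^n$ are $\hat P_{\bx}$ and $\hat Q_{\by}$. We write
$Q^n(\by)=\prod_iQ(y_i)$, $[t]_+=\max\{t,0\}$, $\calI\{\cdot\}$ for an indicator,
$\|\cdot\|$ for the Euclidean norm, and $h(\cdot)$ for the binary entropy function
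in nats. The symbol $c_J$ stands for a positive constant that depends only on $J$
and may change from line to line.

Let $\calD$ be the class of all $d:\calX\times\calY\to[0,1]$ with
$\min_bd(a,b)=0$ for every $a\in\calX$. This is the class of \cite{Merhav22}, with
the unit chosen so that $d_{\max}=1$. Let $\calD_n$ consist of those $d\in\calD$
whose entries are multiples of $1/n$. For vectors,
$d(\bx,\by)=\sum_{i=1}^nd(x_i,y_i)$.

A code consists of a set $\calS\subseteq\{0,1\}^*$, an encoder
$\phi_n:\calX^n\times\calD\to\calS$, and a decoder $\psi_n:\calS\to\calY^n$. Both
maps are deterministic, and the decoder does not know $d$. The code is a
{\em prefix code} if $\calS$ is prefix-free. It is {\em $D$-semifaithful} if
$d(\bx,\psi_n(\phi_n(\bx,d)))\le nD$ for all $\bx$ and $d$. The length of
$\phi_n(\bx,d)$ in nats, that is, its number of bits times $\ln2$, is denoted by
$L_d(\bx)$.

The rate-distortion function $R_d(D,P)$ is the minimum of $I(X;Y)$ subject to
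$X\sim P$ and $\bE\{d(X,Y)\}\le D$. Our object of study is the minimax pointwise
redundancy,
\begin{equation}
\Delta_n(D)\dfn\inf\ \sup_{\bx\in\calX^n,\ d\in\calD}
\left[L_d(\bx)-nR_d(D,\hat P_{\bx})\right],
\end{equation}
where the infimum is over all $D$-semifaithful prefix codes. The same quantity
without the prefix condition is denoted by $\Delta_n^{\rm o}(D)$.

We will use the following facts. For $D>0$, by Lagrange duality
\cite[Corollary 4.2.3]{Gray90},
\begin{equation}
\label{dual}
R_d(D,P)=\sup_{s\ge0}\min_QF(s,Q)=\min_Q\sup_{s\ge0}F(s,Q),
\end{equation}
where $Q$ ranges over the distributions on $\calY$ and
\begin{equation}
F(s,Q)\dfn-\sum_aP(a)\ln\sum_bQ(b)e^{-sd(a,b)}-sD.
\end{equation}
Since $R_d(\cdot,P)$ is convex and $R_d(0,P)\le\ln J$,
\begin{equation}
\label{lip}
nR_d(D-t/n,P)\le nR_d(D,P)+\frac{t\ln J}{D},\qquad 0\le t\le nD.
\end{equation}
For $d\in\calD$, let $d^+\in\calD_n$ be obtained by rounding every entry up to a
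multiple of $1/n$. Then $d\le d^+\le d+1/n$, and hence
\begin{equation}
\label{round}
R_{d^+}(D,P)\le R_d(D-1/n,P),\qquad D\ge1/n.
\end{equation}
If $R_d(D,\hat P_{\bx})=0$, then some $Y$ independent of $X$ meets the distortion
constraint. In that case, one of the $J$ constant vectors $(b,\ldots,b)$ is within
distortion $nD$ of $\bx$. For $D\ge1-1/J$, a uniform $Y$ always meets the
constraint, so the problem is trivial in that range.

Finally, let $S$ be a sum of independent random variables, the $i$-th of which
takes values in an interval of length $l_i\le l$. Hoeffding's inequality
\cite{Hoeffding63} states that
$\Pr\{S-\bE S\ge t\}\le\exp\{-2t^2/\sum_il_i^2\}$ for $t\ge0$. If $S$ has variance
$\omega^2>0$, the Berry--Esseen theorem, whose constant is smaller than one
\cite{Shevtsova10}, implies that the distribution function of $(S-\bE S)/\omega$ is
everywhere within $l/\omega$ of the standard normal one.

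\section{The Probability of a Distortion Ball}
\label{ball}

The direct part rests on a lower bound on the probability that one random codeword
is close enough to $\bx$. Let $j(\by)$ be the number of distinct letters in $\by$.
We draw codewords from
\begin{equation}
W(\by)\dfn\frac1{S_n}\,n^{-(j(\by)-1)/2}\max_QQ^n(\by),
\end{equation}
where $S_n$ is the normalizing constant. Over an alphabet of size $j$, the sum of
$\max_QQ^n(\by)$ over all $\by$ is at most $c_jn^{(j-1)/2}$ \cite{Shtarkov87}.
Summing over the non-empty subsets of $\calY$, we get $S_n\le c_J$.

\begin{lemma}
\label{lem-ball}
Let $\bx$ contain at most $k$ distinct letters, let $d\in\calD$, and let
$nD\ge20$. Then
\begin{equation}
-\ln W\{\by:\ d(\bx,\by)\le nD\}\le nR_d(D,\hat P_{\bx})
+\frac{\min\{J,k+1\}}2\ln n+\frac{30\ln J}D+c_J.
\end{equation}
\end{lemma}

\noindent
{\em Discussion.}

\noindent
1. Lemma 1 of \cite{Merhav22} aims at exact asymptotics, by Laplace integration
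around the optimal reproduction distribution. This requires a non-degenerate optimum
in the interior of the simplex. Lemma \ref{lem-ball} is only a bound, but it needs no
such assumption, and its constants do not depend on $\bx$ or $d$.

\noindent
2. The ingredients are known. The distribution $W$ is a reweighted version of the
normalized maximum-likelihood distribution, which was used for lossy coding in
\cite{MW22b}. Tilting followed by the Berry--Esseen theorem is a standard way to
estimate the probability of a ball (see, e.g., \cite{KV12}), and it is classical that
$k+1$ reproduction letters suffice \cite{Berger71}. The uniformity comes from aiming
at a total distortion slightly below $nD$, which costs only a constant by
(\ref{lip}).\\

\noindent
{\em Proof of Lemma \ref{lem-ball}.}
Put $P=\hat P_{\bx}$, $D_1=D-10/n\ge D/2$, and $R=R_d(D_1,P)$. If $R=0$, the ball
contains a constant vector, whose probability is $1/S_n$, and we are done. Assume
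then that $R>0$, and consider (\ref{dual}) at the level $D_1$.

The continuous function $\min_QF(s,Q)$ vanishes at $s=0$. It is at most
$\ln J-sD_1$, as is seen by taking $Q$ uniform and recalling that each row of $d$
contains a zero. Its supremum $R$ is therefore attained at some $s$ with
\begin{equation}
\label{slope}
0<s\le\frac{\ln J}{D_1}\le\frac{2\ln J}D.
\end{equation}
Let $Q^*$ attain the outer minimum on the right-hand side of (\ref{dual}). Then
$R\le F(s,Q^*)\le\sup_{s'}F(s',Q^*)=R$. Thus $F(s,Q^*)=R$, and the derivative of
$F(\cdot,Q^*)$ vanishes at $s$. With $Z(a)\dfn\sum_bQ^*(b)e^{-sd(a,b)}$, it follows
that $Q=Q^*$ solves the system
\begin{equation}
\label{lp}
\sum_bQ(b)e^{-sd(a,b)}=Z(a)\ \ \mbox{whenever }P(a)>0,\qquad
\sum_{a,b}P(a)\frac{Q(b)e^{-sd(a,b)}}{Z(a)}\,d(a,b)=D_1.
\end{equation}
For fixed $Z$, these are at most $k+1$ linear equations in $Q$. Let $Q$ be an
optimal basic solution of the linear program of minimizing $\sum_bQ(b)$ subject to
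(\ref{lp}) and $Q\ge0$. Then $\sum_bQ(b)\le1$, and $Q$ has at most
$J_1\dfn\min\{J,k+1\}$ non-zero entries. Consequently,
\begin{equation}
\label{dom}
W(\by)\ge S_n^{-1}n^{-(J_1-1)/2}Q^n(\by)\qquad\mbox{for all }\by.
\end{equation}

By (\ref{lp}), $T(\by)\dfn\prod_iQ(y_i)e^{-sd(x_i,y_i)}/Z(x_i)$ is a product
probability distribution. Under $T$, the variable $d(\bx,\bY)$ has mean $nD_1$ and
some variance $\omega^2\le n/4$. Let $B=\{\by:|d(\bx,\by)-nD_1|\le10\}$, which is a
subset of the ball. If $\omega^2\le50$, Chebyshev's inequality gives $T(B)\ge1/2$.
If $\omega^2>50$, the standard normal density exceeds $0.14$ on
$[-10/\omega,10/\omega]$, and the Berry--Esseen theorem gives
$T(B)\ge(2.8-2)/\omega$. In both cases, $T(B)\ge1/(2\sqrt n)$. For $\by\in B$,
$$Q^n(\by)=T(\by)\exp\{-nR+s[d(\bx,\by)-nD_1]\}\ge T(\by)e^{-nR-10s}.$$
By (\ref{lip}) and (\ref{slope}), $nR+10s\le nR_d(D,P)+30(\ln J)/D$. Summing
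(\ref{dom}) over $B$ completes the proof of Lemma \ref{lem-ball}.

\section{The Size of a Codebook that Misses No Source Vector}
\label{size}

In this section, we assume that $K\ge3$ and define
\begin{equation}
K_0\dfn\min\{K-1,J\},\qquad J_0\dfn\min\{K,J\}.
\end{equation}
Thus $2\le K_0<K$, and $J_0$ is either $K_0$ or $K_0+1$. We also define
\begin{equation}
R_{\rm H}(\delta)\dfn\ln K_0-h(\delta)-\delta\ln(K_0-1),
\end{equation}
which decreases continuously and strictly to zero on $[0,1-1/K_0]$.

\begin{lemma}
\label{lem-size}
Let $K\ge3$, $0<D<1-1/K_0$ and $0<R_1<R_2<R_{\rm H}(D)$. There is a constant $c_0$
such that the following holds for all sufficiently large $n$. For every
$\gamma\in[nR_1,nR_2]$ and every $\calC\subseteq\calY^n$ with
\begin{equation}
\label{small}
|\calC|\le e^\gamma\,n^{J_0/2}\,(\ln n)^{-J_0-1},
\end{equation}
there are $\bx'\in\calX^n$ and $d\in\calD_n$ such that $d(\bx',\by)>nD$ for all
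$\by\in\calC$, while
\begin{equation}
\label{gain}
nR_d(D,\hat P_{\bx'})\le\gamma-\ln n+3\ln\ln n+c_0.
\end{equation}
\end{lemma}

\noindent
{\em Discussion.}

\noindent
1. The new feature is the term $-\ln n$ in (\ref{gain}). Without it, the lemma
follows from two familiar arguments, which also form the first half of our proof.
One is a packing of the reproduction distributions, in the manner of Rissanen
\cite{Rissanen84}. The other is a change of measure to the backward test channel,
as in \cite{Fan26}. Together, they give a source vector that is missed by all
codewords.

\noindent
2. The intuition for the second half is as follows. Wherever this source vector
contains the letter $1$, we multiply the distortion by $1+\sigma$ or by $1-\sigma$,
with $\sigma$ of order $\sqrt{(\ln n)/n}$. An ideal code can exploit these unequal
weights, and $n$ times the rate-distortion function drops by almost $\ln n$. If the
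signs were random, up to about $n$ codewords could move into the ball. However,
there are $\Theta(n)$ signs to choose, and this freedom is enough to keep all
codewords out.\\

The signs are supplied by the next lemma, which is a variant of Spencer's theorem
\cite{Spencer85} with individual thresholds, as in Lovett and Meka \cite{LM15}. Its
proof combines the linear-algebra argument of Beck and Fiala \cite{BF81} with the
potential-function methods of \cite{LRR17}, \cite{BLV22} and \cite{PV22}. We include
the proof because we need the coefficient of $\|\bv_j\|^2$ to be arbitrarily close
to $1/2$.

\begin{lemma}
\label{lem-sign}
Let $\bv_1,\ldots,\bv_N\in[-\theta,\theta]^m$, let $t_1,\ldots,t_N\ge0$, let
$0<\eta\le1$, and put
$$H\dfn\sum_{j=1}^N\exp\left\{-t_j+\frac{1+\eta}2\|\bv_j\|^2\right\}.$$
If $0<10\theta\le\eta$ and $8\theta^2(H+1)\ln(H+2)\le\eta$, then there is
$\bu\in\{-1,1\}^m$ with $\langle\bu,\bv_j\rangle\le t_j+1$ for all $j$.
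\end{lemma}

\noindent
{\em Proof of Lemma \ref{lem-sign}.}
We may discard any coordinate at which all $\bv_j$ vanish. For $\bz\in[-1,1]^m$, let
$$E_j(\bz)=\exp\left\{\langle\bz,\bv_j\rangle-t_j
+\frac{1+\eta}2\sum_iv_{ji}^2(1-z_i^2)\right\},\qquad
\Phi(\bz)=\sum_jE_j(\bz).$$
Consider the set of all $\bz\in[-1,1]^m$ with $\Phi(\bz)\le H$ and
$\langle\bz,\bv_j\rangle\le t_j$ for all $j$. It is compact and contains the origin.
Let $\bz$ be a point of this set with the largest norm, and let $m'$ be the number
of its free coordinates, namely, those with $|z_i|<1$. We claim that
\begin{equation}
\label{free}
m'\le4(H+1)/\eta.
\end{equation}

The Hessian of $\Phi$ at $\bz$, restricted to the free coordinates, is
$M-(1+\eta)\Gamma$. Here $\Gamma$ is diagonal, with
$\Gamma_{ii}=\sum_jE_j(\bz)v_{ji}^2>0$, and $M=\sum_jE_j(\bz)\bw_j\bw_j^T$, with
$w_{ji}=v_{ji}[1-(1+\eta)v_{ji}z_i]$. We have
$M_{ii}\le(1+2\theta)^2\Gamma_{ii}\le(1+\eta/2)\Gamma_{ii}$. Hence the positive
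semidefinite matrix $\Gamma^{-1/2}M\Gamma^{-1/2}$ has trace at most $(1+\eta/2)m'$,
and the number of its eigenvalues that are smaller than $1+\eta$ is at least
$$m'\left(1-\frac{1+\eta/2}{1+\eta}\right)\ge\frac{\eta m'}4.$$
The Hessian is therefore negative definite on a subspace of dimension at least
$\eta m'/4$, supported on the free coordinates.

Call $j$ tight if $\langle\bz,\bv_j\rangle=t_j$. A tight $j$ has $E_j(\bz)\ge1$, so
at most $H$ indices are tight. If (\ref{free}) fails, the above subspace contains a
vector $\bxi\ne0$ that is orthogonal to $\nabla\Phi(\bz)$ and to every tight
$\bv_j$. For small $\lambda>0$, both points $\bz\pm\lambda\bxi$ then satisfy all the
constraints, and at least one of them has a larger norm than $\bz$. This
contradiction proves (\ref{free}).

Now draw independent signs $u_i$ with $\bE u_i=z_i$. Put
$s_j=t_j-\langle\bz,\bv_j\rangle\ge0$ and $\nu=1/[2\ln(H+2)]<1$. By (\ref{free}) and
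the hypothesis, $m'\theta^2\le\nu$. Only the free coordinates are random, so
Hoeffding's inequality gives
$$\Pr\{\langle\bu,\bv_j\rangle>t_j+1\}\le e^{-(s_j+1)^2/(2\nu)}
\le e^{-s_j/\nu}e^{-1/(2\nu)}\le\frac{e^{-s_j}}{H+2}.$$
Since $\sum_je^{-s_j}\le\Phi(\bz)\le H$, these probabilities sum to less than one.
This completes the proof of Lemma \ref{lem-sign}.\\

\noindent
{\em Proof of Lemma \ref{lem-size}.}
We use only the source letters $1,\ldots,K_0+1$ and the reproduction letters
$1,\ldots,J_0$. Any other row of $d$ will be zero, and any other column will be a copy
of column $1$. Replacing every letter larger than $J_0$ by $1$ in all codewords then
changes no distortion and does not increase $|\calC|$. We may thus assume that
$\calC\subseteq\{1,\ldots,J_0\}^n$.

\medskip\noindent
{\em Step 1: A family of test channels.}
Fix $D<\delta_1<\delta_2<1-1/K_0$ with $R_{\rm H}(\delta_2)<R_1$ and
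$R_{\rm H}(\delta_1)>R_2$. For $\delta\in[\delta_1,\delta_2]$, $a\le K_0$ and
$b\le J_0$, define
\begin{equation}
V(a|b)=\begin{cases}1-\delta&b=a,\\ \delta/(K_0-1)&b\ne a,\ b\le K_0,\\
1/K_0&b=K_0+1.\end{cases}
\end{equation}
The third case occurs only if $J_0=K_0+1$. For a distribution $Q$ on
$\{1,\ldots,J_0\}$, let
$$P(a)=\sum_bQ(b)V(a|b),\qquad\imath(a,b)=\ln\frac{V(a|b)}{P(a)},\qquad
I(Q,\delta)=\sum_{a,b}Q(b)V(a|b)\imath(a,b).$$
If $Q$ is uniform on $\{1,\ldots,K_0\}$, then $P$ is uniform and
$I(Q,\delta)=R_{\rm H}(\delta)$. By continuity, the following three properties hold
for all $Q$ in a neighborhood of that distribution:
\begin{itemize}
\item[(i)] $I(Q,\delta_2)<R_1$ and $I(Q,\delta_1)>R_2$;
\item[(ii)] $\delta_1\sum_{b\le K_0}Q(b)>D$;
\item[(iii)] $\imath(1,1)>0>\imath(2,1)$ for all $\delta\in[\delta_1,\delta_2]$.
\end{itemize}
Inside this neighborhood, fix a closed $(J_0-1)$-dimensional ball $\calQ$ of strictly
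positive distributions. The set $\calQ\times[\delta_1,\delta_2]$ is compact. For this
reason, the positive constants $c$ below, which may change from line to line, and
the constants in $O(\cdot)$ depend only on $K,J,D,R_1,R_2$. The same is true of how
large $n$ has to be.

For given $(Q,\delta)$, define the linear map
$\calL:\mathbb R^{J_0}\to\mathbb R^{K_0+1}$ by
$$\calL q=\Big(\sum_bq(b)V(\cdot|b),\ \ \sum_{a,b}q(b)V(a|b)\imath(a,b)\Big).$$
This map is injective. Indeed, the matrix $\{V(a|b)\}_{a,b\le K_0}$ is invertible, as
its eigenvalues are $1$ and $1-\delta K_0/(K_0-1)>0$. This settles the case
$J_0=K_0$. If $J_0=K_0+1$, the first $K_0$ coordinates of $\calL q$ vanish only on
the multiples of $(1/K_0,\ldots,1/K_0,-1)$. At this vector, the terms involving
$\ln P(a)$ cancel, and the last coordinate equals $R_{\rm H}(\delta)>0$. By
compactness,
\begin{equation}
\label{inj}
\|\calL q\|\ge c\|q\|\qquad\mbox{for all }q.
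\end{equation}

\medskip\noindent
{\em Step 2: Choice of the parameters.}
Let $\epsilon_n=(\ln n)/\sqrt n$. The ball $\calQ$ contains at least
$c\,\epsilon_n^{-(J_0-1)}$ points whose mutual distances exceed $2\epsilon_n$. One of
them, which we fix as $Q$, satisfies
\begin{equation}
\label{near}
\big|\{\by\in\calC:\ \|\hat Q_{\by}-Q\|\le\epsilon_n\}\big|
=O(\epsilon_n^{J_0-1})\cdot|\calC|.
\end{equation}
We call these codewords {\em near} and the others {\em far}. By (i), we can fix
$\delta\in[\delta_1,\delta_2]$ with $nI(Q,\delta)=\gamma$. Define the forward channel
and a provisional distortion measure by
$$T(b|a)=Q(b)e^{\imath(a,b)},\qquad
\rho(a,b)=\imath(a,a)-\imath(a,b)=\ln\frac{1-\delta}{V(a|b)}.$$
Then $\rho\ge0$ and $\rho(a,a)=0$. The largest value of $\rho$ is
$\rho_{\max}=\ln[(1-\delta)(K_0-1)/\delta]\ge c$, and it is attained whenever
$b\ne a$ and $b\le K_0$. Let $\mu$ and $\tau^2\ge c$ be the mean and the variance of
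$\rho(1,\cdot)$ under $T(\cdot|1)$, and let $\chi(b)=\rho(1,b)-\mu$. Finally, put
\begin{equation}
\label{param}
g=\ln n-3\ln\ln n,\qquad\sigma=\sqrt{\frac{2g}{nP(1)\tau^2}},\qquad
\beta=1+\frac1{\ln n}.
\end{equation}

\medskip\noindent
{\em Step 3: A source vector with a margin from every codeword.}
For $\bx\in\{1,\ldots,K_0\}^n$, define
$$\ell(\bx,\by)=\gamma-\sum_{i=1}^n\imath(x_i,y_i),\qquad
U(\bx,\by)=\frac{\sigma^2}2\sum_{i:\,x_i=1}\chi(y_i)^2,$$
$$A(\bx,\by)=\exp\left\{-\beta[\ell(\bx,\by)]_++2[U(\bx,\by)-g]_+\right\}.$$
Let $\calG=\{\bx:\|\hat P_{\bx}-P\|\le2/\sqrt n\}$. Under $P^n$, we have
$\bE\|\hat P_{\bX}-P\|^2\le1/n$, and so $P^n(\calG)\ge3/4$. We will find
$\bx\in\calG$ with
\begin{equation}
\label{sumA}
\sum_{\by\in\calC}A(\bx,\by)=O(1/\ln n).
\end{equation}

Fix $\by$, and let $\bE_{\by}$ denote expectation when the $X_i$ are independent and
$X_i\sim V(\cdot|y_i)$. We have
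$P^n(\bx)=e^{\ell(\bx,\by)-\gamma}\prod_iV(x_i|y_i)$ and
$\ell-\beta[\ell]_+\le-|\ell|/\ln n$. Therefore,
\begin{equation}
\label{com}
\sum_{\bx\in\calG}P^n(\bx)A(\bx,\by)\le e^{-\gamma}\,\bE_{\by}
\left\{\calI\{\bX\in\calG\}\,e^{-|\ell(\bX,\by)|/\ln n}\,
e^{2[U(\bX,\by)-g]_+}\right\}.
\end{equation}
Since $U=O(\ln n)$ always, the last exponential never exceeds $n^{O(1)}$.

Suppose that $\by$ is near. As $Q(b)V(1|b)=P(1)T(b|1)$,
$$\bE_{\by}U=\frac{n\sigma^2}2\sum_b\hat Q_{\by}(b)V(1|b)\chi(b)^2
=g+O(\epsilon_n\ln n)=g+o(1).$$
The variable $U$ is a sum of $n$ independent terms of size $O((\ln n)/n)$. By
Hoeffding's inequality, the event $U>g+1$ has probability at most $e^{-cn/\ln^2n}$.
Next, $\by$ contains the letter $1$ at least $cn$ times, so by (iii),
$\ell(\bX,\by)$ has variance at least $cn$. By the Berry--Esseen theorem, it falls in
any given unit interval with probability $O(1/\sqrt n)$. Summing over unit intervals
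gives $\bE_{\by}e^{-|\ell|/\ln n}=O((\ln n)/\sqrt n)$. Hence the expectation in
(\ref{com}) is $O(\epsilon_n)$.

Suppose that $\by$ is far. The random vector
$\Theta=\big(\hat P_{\bX},\frac1n\sum_i\imath(X_i,y_i)\big)$ has mean
$\calL\hat Q_{\by}$. By (\ref{inj}), this mean is at distance at least $c\epsilon_n$
from $\calL Q=(P,\gamma/n)$. If $\bX\in\calG$ and $|\ell|\le\sqrt n$, then
$\|\Theta-\calL Q\|\le3/\sqrt n$, so $\Theta$ is at distance at least $c\epsilon_n/2$
from its mean. By Hoeffding's inequality, applied to each coordinate, this event has
probability $O(e^{-c\ln^2n})$. If instead $|\ell|>\sqrt n$, then
$e^{-|\ell|/\ln n}\le e^{-\sqrt n/\ln n}$. Both bounds decay faster than any power of
$n$, and hence the expectation in (\ref{com}) is at most $n^{-J_0}$.

Combining the two cases with (\ref{near}) and (\ref{small}), we obtain
$$\sum_{\bx\in\calG}P^n(\bx)\sum_{\by\in\calC}A(\bx,\by)
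\le e^{-\gamma}|\calC|\cdot O\left(\epsilon_n^{J_0}+n^{-J_0}\right)=O(1/\ln n).$$
Since $P^n(\calG)\ge3/4$, some $\bx\in\calG$ satisfies (\ref{sumA}). We fix this
$\bx$. As $A\ge e^{-\beta[\ell]_+}$, it follows that for large $n$,
\begin{equation}
\label{margin}
\beta\ell(\bx,\by)\ge2\qquad\mbox{for all }\by\in\calC.
\end{equation}

\medskip\noindent
{\em Step 4: Splitting a source letter.}
The letter $1$ occurs in $\bx$ at $m=nP(1)+O(\sqrt n)$ positions. We apply Lemma
\ref{lem-sign} on these positions, with $\eta=1/\ln n$, so that $1+\eta=\beta$. For
each $\by\in\calC$, we take the vector with entries $-\beta\sigma\chi(y_i)$ and the
threshold $\beta\ell(\bx,\by)-2$, which is non-negative by (\ref{margin}). We add the
two vectors $\pm(1,\ldots,1)/\sqrt m$, with threshold zero. All entries are bounded
in absolute value by some $\theta=O(\sqrt{(\ln n)/n})$, and
$$H=2e^{\beta/2}+\sum_{\by\in\calC}
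\exp\left\{2-\beta\ell(\bx,\by)+\beta^3U(\bx,\by)\right\}.$$
For large $n$, we have $\beta^3\le2$ and $\beta^3g=g+O(1)$, and so
$\beta^3U\le g+2[U-g]_++O(1)$. By (\ref{sumA}),
$H=O(1+e^g/\ln n)=O(n/\ln^4n)$. Thus $\theta^2(H+1)\ln(H+2)=O(1/\ln^2n)$, and both
hypotheses of Lemma \ref{lem-sign} hold for large $n$. We obtain signs $u_i$ at the
positions where $x_i=1$, and we set $u_i=0$ elsewhere. They satisfy
\begin{equation}
\label{signs}
\Big|\sum_iu_i\Big|\le\sqrt n,\qquad
\ell(\bx,\by)+\sigma\sum_iu_i\chi(y_i)>0\quad\mbox{for all }\by\in\calC.
\end{equation}

Let $\bx'$ be obtained from $\bx$ by writing the letter $K_0+1$ at every position
where $u_i=-1$. Define
$$\rho'(1,b)=(1+\sigma)\rho(1,b),\qquad\rho'(K_0+1,b)=(1-\sigma)\rho(1,b),$$
and $\rho'(a,b)=\rho(a,b)$ for $2\le a\le K_0$. Then, for every $i$ and $b$,
\begin{equation}
\label{rhop}
\rho'(x_i',b)=\left[\imath(x_i,x_i)+\sigma\mu u_i\right]
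-\left[\imath(x_i,b)-\sigma u_i\chi(b)\right].
\end{equation}
Define the level $D'$ by $nD'=\sum_i[\imath(x_i,x_i)+\sigma\mu u_i]-\gamma$. By
(\ref{signs}) and (\ref{rhop}),
\begin{equation}
\label{miss}
\rho'(\bx',\by)>nD'\qquad\mbox{for all }\by\in\calC.
\end{equation}
Since $\bx\in\calG$ and $\gamma=nI(Q,\delta)$,
$$D'=\sum_{a,b}Q(b)V(a|b)\rho(a,b)+O(n^{-1/2})
\ge\rho_{\max}\,\delta_1\sum_{b\le K_0}Q(b)-O(n^{-1/2}).$$
By (ii), $D'>(1+\sigma)\rho_{\max}D$ for large $n$. Hence $d'\dfn(D/D')\rho'$ has
entries in $[0,1]$ and a zero in every row, so that $d'\in\calD$. We take
$d=(d')^+\in\calD_n$. By (\ref{miss}), $d(\bx',\by)>nD$ for all $\by\in\calC$.

\medskip\noindent
{\em Step 5: The rate-distortion function.}
Scaling the distortion measure and the level by the same factor does not change the
rate-distortion function. So (\ref{round}), (\ref{lip}) and (\ref{dual}) give
\begin{equation}
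\label{tof}
nR_d(D,\hat P_{\bx'})\le nR_{\rho'}(D',\hat P_{\bx'})+\frac{\ln J}D
\le\sup_{s\ge0}f(s)+\frac{\ln J}D,
\end{equation}
where $f(s)$ is $nF(s,Q)$, computed for $\rho'$, $D'$ and $\hat P_{\bx'}$. By
(\ref{rhop}),
$$f(s)=s\gamma-\sum_{i=1}^n\Lambda_{x_i}(s,\sigma u_i),\qquad
\Lambda_a(s,r)\dfn\ln\sum_bQ(b)e^{s[\imath(a,b)-r\chi(b)]}.$$

First, $\Lambda_a(1,0)=0$ for every $a$, and
$\Lambda_1(1,r)=\ln\sum_bT(b|1)e^{-r\chi(b)}=\tau^2r^2/2+O(|r|^3)$. By (\ref{param}),
$$f(1)=\gamma-\frac{m\tau^2\sigma^2}2+O(n\sigma^3)=\gamma-g+o(1).$$
Second, $\partial_s\Lambda_a(1,0)=\sum_bT(b|a)\imath(a,b)$, whose average under $P$
is $\gamma/n$. Since $\bx\in\calG$, we get
$\sum_i\partial_s\Lambda_{x_i}(1,0)=\gamma+O(\sqrt n)$. Expanding in $r$ and using
(\ref{signs}),
$$f'(1)=O(\sqrt n)-\sigma\,\partial_r\partial_s\Lambda_1(1,0)\sum_iu_i
+O(n\sigma^2)=O(\sqrt n).$$
Third, $-f''(s)$ is the sum over $i$ of the variances of $\rho'(x_i',\cdot)$ under
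the distributions proportional to $Q(b)e^{-s\rho'(x_i',b)}$. Each row of $\rho'$
contains a zero and an entry of at least $(1-\sigma)\rho_{\max}$. For $s\in[0,2]$, all
the tilted probabilities are bounded away from zero. Hence $f''\le-cn$ on $[0,2]$.

It follows that $f'(2)<0$ for large $n$. As $f$ is concave, its supremum is attained
in $[0,2]$, and
$$\sup_{s\ge0}f(s)\le f(1)+\frac{f'(1)^2}{2cn}=\gamma-g+O(1).$$
Together with (\ref{tof}), this gives (\ref{gain}) and completes the proof of Lemma
\ref{lem-size}.

\section{Main Results}
\label{main}

Our code has the same structure as that of \cite{Merhav22}. The codebook is an
ordered list, which in our case contains every vector of $\calY^n$ exactly once. Given
$\bx$, $d$ and $D$, the encoder sends the index $I_d(\bx)$ of the first codeword
within distortion $nD$ of $\bx$. Such a codeword exists because every row of $d$
contains a zero, so the code is $D$-semifaithful.

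\begin{theorem}
\label{thm-direct}
For every $n\ge1$ and $J\ge2$, there are an ordering of $\calY^n$ and a prefix code
for the index, both depending only on $n$ and $J$, with the following properties for
every $K$, $\bx\in\calX^n$, $d\in\calD$ and $D>0$.
\begin{enumerate}
\item[(a)] If $\bx$ contains $k\le K$ distinct letters, then
\begin{equation}
\label{upper}
L_d(\bx)\le nR_d(D,\hat P_{\bx})+\left(\frac{\min\{J,k+1\}}2+2\right)\ln n
+\ln\ln(3k)+\frac{40\ln J}D+c_J.
\end{equation}
\item[(b)] If $R_d(D,\hat P_{\bx})=0$, then $L_d(\bx)\le\ln(4J)$.
\end{enumerate}
If the prefix condition is dropped, the same ordering achieves (\ref{upper}) with the
coefficient of $\ln n$ reduced by one.
\end{theorem}

\begin{theorem}
\label{thm-converse}
Let $K\ge3$, $J\ge2$ and $0<D<1-1/\min\{K-1,J\}$, and put $J_0=\min\{J,K\}$. There
is a constant $c=c(K,J,D)$ such that for all sufficiently large $n$ and every
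$D$-semifaithful prefix code, some $\bx\in\calX^n$ and $d\in\calD_n$ satisfy
\begin{equation}
\label{lower}
L_d(\bx)\ge nR_d(D,\hat P_{\bx})+\left(\frac{J_0}2+2\right)\ln n
-(J_0+4)\ln\ln n-c.
\end{equation}
For codes without the prefix condition, (\ref{lower}) holds with the coefficient of
$\ln n$ reduced by one. In both cases, it is enough that the code meets the
distortion constraint for $d\in\calD_n$.
\end{theorem}

When $K\ge J$, the two coefficients agree, and we obtain the following.

\begin{corollary}
\label{cor-exact}
Suppose that either $K>J$ and $0<D<1-1/J$, or $K=J\ge3$ and $0<D<1-1/(J-1)$. Then
$$\Delta_n(D)=\left(\frac J2+2\right)\ln n+O(\ln\ln n),\qquad
\Delta_n^{\rm o}(D)=\left(\frac J2+1\right)\ln n+O(\ln\ln n).$$
\end{corollary}

In this range, the coefficient $J/2+2$ of (\ref{merhav}) is thus attained uniformly,
and no uniform bound can have a smaller one, even on the grid used in
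\cite{Merhav22}. It is larger by one than the coefficient achieved in expectation in
\cite{MW22a}. For $J\ge K+2$, Theorem \ref{thm-direct} lowers the coefficient of
(\ref{merhav}) by $(J-K-1)/2+\epsilon$. For $3\le K<J$ and $0<D<1-1/(K-1)$, the two
theorems give the coefficients $K/2+2$ from below and $(K+1)/2+2$ from above. The gap
arises because the converse spends one source letter on the splitting, and we do not
know which bound, if either, is tight.\\

\noindent
{\em Proof of Theorem \ref{thm-direct}.}
For $1\le k\le n$, let $\calB_k$ be the family of all sets
$\{\by:\sum_id_i(y_i)\le r\}$, where $r\in\{0,1,\ldots,n\}$, each
$d_i:\calY\to\{0,1/n,\ldots,1\}$ has a zero, and at most $k$ of the functions
$d_1,\ldots,d_n$ are distinct. These sets are non-empty, and
$$|\calB_k|\le N_k\dfn k^n(n+1)^{kJ+1}.$$
Since $k\ln(n+1)=k\ln k+k\ln\frac{n+1}k\le n\ln k+n+1$, we have
$\ln(2nN_k)\le c_Jn\ln(3k)$.

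Draw an infinite sequence of independent vectors from $W$. A given $B\in\calB_k$ is
missed by the first $\lceil\ln(2nN_k)/W(B)\rceil$ of them with probability at most
$1/(2nN_k)$. By the union bound over $k$ and $B$, with probability at least $1/2$,
no such miss occurs. Also, every vector of $\calY^n$ appears in the sequence almost
surely. Fix a realization with both properties, put the $J$ constant vectors in front
of it, and delete all repetitions. In the resulting ordering of $\calY^n$, the first
member of each $B\in\calB_k$ has index at most
\begin{equation}
\label{first}
J+1+\frac{\ln(2nN_k)}{W(B)}\le\frac{c_Jn\ln(3k)}{W(B)}.
\end{equation}

We claim that for all $\bx$, $d$ and $D$,
\begin{equation}
\label{index}
\ln I_d(\bx)\le nR_d(D,\hat P_{\bx})+\left(\frac{\min\{J,k+1\}}2+1\right)\ln n
+\ln\ln(3k)+\frac{40\ln J}D+c_J.
\end{equation}
If $D\ge1$, then $I_d(\bx)=1$. If $nD<40$, then
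$\ln I_d(\bx)\le n\ln J<40(\ln J)/D$. In the remaining case, let
$D^-=\lfloor nD\rfloor/n\ge39D/40$ and $B=\{\by:d^+(\bx,\by)\le nD^-\}$. This set
belongs to $\calB_k$, and all its members satisfy $d(\bx,\by)\le nD$. By
(\ref{round}) and (\ref{lip}),
$$nR_{d^+}(D^-,\hat P_{\bx})\le nR_d(D-2/n,\hat P_{\bx})
\le nR_d(D,\hat P_{\bx})+\frac{2\ln J}D.$$
Now (\ref{index}) follows from (\ref{first}) and from Lemma \ref{lem-ball}, applied
to $d^+$ and $D^-$, because $30/D^-\le31/D$.

Without the prefix condition, we represent the index $i$ by the $i$-th binary string
in order of length. This string has $\lfloor\log_2i\rfloor$ bits, and so
$L_d(\bx)\le\ln I_d(\bx)$. For a prefix code, we give the weight $1/(2J)$ to each
$i\le J$, and the weight $1/[2i(1+n\ln J)]$ to each $i$ with $J<i\le J^n$. The weights
sum to at most one. The corresponding Shannon code has length at most $\ln(4J)$ for
$i\le J$, and at most $\ln i+\ln n+c_J$ for every $i$. Together with (\ref{index}),
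this proves (a). If $R_d(D,\hat P_{\bx})=0$, a constant vector meets the constraint,
so $I_d(\bx)\le J$, which proves (b). This completes the proof of Theorem
\ref{thm-direct}.\\

\noindent
{\em Proof of Theorem \ref{thm-converse}.}
Write $R^*=R_{\rm H}(D)>0$. For an integer $r$, let $\calC_r$ be the set of decoder
outputs for strings of length at most $r$ nats. Counting binary strings gives
$|\calC_r|\le2e^r$. For a prefix code, with $l(w)$ denoting the length of $w$ in
nats, Kraft's inequality gives
$$\sum_{r\ge0}e^{-r}|\calC_r|\le\sum_{w\in\calS}\ \sum_{r\ge l(w)}e^{-r}
\le\frac e{e-1}.$$
Put $p=1$ in the prefix case and $p=0$ otherwise. In either case, there is an integer
$r\in[nR^*/3,2nR^*/3]$ with $|\calC_r|\le c_1e^rn^{-p}$, where $c_1$ depends only on
$R^*$. Let
$$\gamma=r-\left(\frac{J_0}2+p\right)\ln n+(J_0+1)\ln\ln n+\ln c_1.$$
Then $\calC_r$ satisfies (\ref{small}), and $\gamma\in[nR^*/4,3nR^*/4]$ for large
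$n$. Lemma \ref{lem-size} provides a source vector $\bx$ and a measure $d\in\calD_n$
such that no member of $\calC_r$ is within distortion $nD$ of $\bx$. Hence
$L_d(\bx)>r$, whereas by (\ref{gain}),
$$nR_d(D,\hat P_{\bx})\le r-\left(\frac{J_0}2+p+1\right)\ln n
+(J_0+4)\ln\ln n+\ln c_1+c_0.$$
This completes the proof of Theorem \ref{thm-converse}.

\section{Beyond Finite Source Alphabets and Time-Invariant Distortion Measures}
\label{beyond}

The code of Theorem \ref{thm-direct} does not depend on the source alphabet, and the
number of distinct source letters has little effect on (\ref{upper}) once it reaches
$J-1$. This allows a more general problem, in which the input to the encoder is an
arbitrary list of functions $d_1,\ldots,d_n:\calY\to[0,1]$, each with a zero, and the
decoder must output a vector $\by$ with $\sum_id_i(y_i)\le nD$. The choice
$d_i=d(x_i,\cdot)$ covers infinite and continuous source alphabets. Distortion
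measures that change with the position, in a way that is known only to the encoder,
are covered as well.

To define the benchmark, we regard the distinct functions in the list as source
letters, where the distortion between the letter $d_i$ and $b\in\calY$ is $d_i(b)$.
We then take $n$ times the rate-distortion function of their empirical distribution.
Let $\Delta_n^\infty(D)$ be the minimax pointwise redundancy of deterministic prefix
codes relative to this benchmark.

\begin{corollary}
\label{cor-general}
For every $J\ge2$ and $0<D<1-1/J$,
$$\Delta_n^\infty(D)=\left(\frac J2+2\right)\ln n+O(\ln\ln n).$$
\end{corollary}

\noindent
{\em Proof of Corollary \ref{cor-general}.}
Every list is a source vector with $k\le n$ distinct letters. The code of Theorem
\ref{thm-direct} is the same for all alphabets and distortion measures, and so
$$\Delta_n^\infty(D)\le\left(\frac J2+2\right)\ln n+\ln\ln(3n)+O(1).$$
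The lower bound is Theorem \ref{thm-converse} with $K=J+1$, since merging source
letters that have identical rows does not change the rate-distortion function. This
completes the proof of Corollary \ref{cor-general}.\\

Thus, up to $O(\ln\ln n)$ nats, a source alphabet of $J+1$ letters is already as hard
as the problem in which every position has its own distortion measure.

\begin{thebibliography}{99}

\bibitem{BLV22}
N.~Bansal, A.~Laddha, and S.~S.~Vempala, ``A unified approach to discrepancy
minimization,'' arXiv:2205.01023, 2022.

\bibitem{BF81}
J.~Beck and T.~Fiala, `` `Integer-making' theorems,'' {\em Discrete Applied
Mathematics}, vol.~3, pp.~1--8, 1981.

\bibitem{Berger71}
T.~Berger, {\em Rate Distortion Theory: A Mathematical Basis for Data Compression},
Prentice-Hall, 1971.

\bibitem{Fan26}
Y.~Fan, ``Exact redundancy under average and almost-sure distortion constraints,''
arXiv:2611.19729, 2026.

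\bibitem{Gray90}
R.~M.~Gray, {\em Source Coding Theory}, Kluwer, 1990.

\bibitem{Hoeffding63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,''
{\em J.\ Amer.\ Statist.\ Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{JK26}
M.~Jaber and V.~M.~Kumar, ``Covering $\mathbb F_2^n$ with Hamming balls,''
arXiv:2606.07918, 2026.

\bibitem{KZ02}
I.~Kontoyiannis and J.~Zhang, ``Arbitrary source models and Bayesian codebooks in
rate-distortion theory,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~48, no.~8,
pp.~2276--2290, 2002.

\bibitem{KV12}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength
regime,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{LRR17}
A.~Levy, H.~Ramadas, and T.~Rothvoss, ``Deterministic discrepancy minimization via
the multiplicative weight update method,'' {\em Proc.\ IPCO}, 2017.

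\bibitem{LM15}
S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the
edges,'' {\em SIAM J.\ Comput.}, vol.~44, no.~5, pp.~1573--1582, 2015.

\bibitem{MW22a}
A.~Mahmood and A.~B.~Wagner, ``Lossy compression with universal distortion,''
arXiv:2110.07022.

\bibitem{MW22b}
A.~Mahmood and A.~B.~Wagner, ``Minimax rate-distortion,'' arXiv:2202.04481.

\bibitem{Merhav22}
N.~Merhav, ``$D$-semifaithful codes that are universal over both memoryless sources
and distortion measures,'' arXiv:2203.03305, 2022.

\bibitem{PV22}
L.~Pesenti and A.~Vladu, ``Discrepancy minimization via regularization,''
arXiv:2211.05509, 2022.

\bibitem{Rissanen84}
J.~Rissanen, ``Universal coding, information, prediction, and estimation,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~30, no.~4, pp.~629--636, 1984.

\bibitem{Shevtsova10}
I.~G.~Shevtsova, ``An improvement of convergence rate estimates in the Lyapunov
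theorem,'' {\em Doklady Mathematics}, vol.~82, no.~3, pp.~862--864, 2010.

\bibitem{Shtarkov87}
Yu.~M.~Shtarkov, ``Universal sequential coding of single messages,'' {\em Problems of
Information Transmission}, vol.~23, no.~3, pp.~175--186, 1987.

\bibitem{Spencer85}
J.~Spencer, ``Six standard deviations suffice,'' {\em Trans.\ Amer.\ Math.\ Soc.},
vol.~289, no.~2, pp.~679--706, 1985.

\bibitem{YZ}
E.-H.~Yang and Z.~Zhang, ``The redundancy of source coding with a fidelity criterion,
Part III: Coding at a fixed distortion level with unknown statistics,'' unpublished;
cited as reported in \cite[Section I]{MW22b}.

\bibitem{YS93}
B.~Yu and T.~P.~Speed, ``A rate of convergence result for a universal
$D$-semifaithful code,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~39, no.~3,
pp.~813--820, 1993.

\bibitem{ZYW97}
Z.~Zhang, E.-H.~Yang, and V.~K.~Wei, ``The redundancy of source coding with a fidelity
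criterion, Part one: Known statistics,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~43,
no.~1, pp.~71--91, 1997.

\end{thebibliography}
\end{document}
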